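# Stationary ε-Nash Equilibria with Exact Payoff Constraints in Turn-Based Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary strategies in multi-player turn-based stochastic games. Suppose that such a game has a Nash equilibrium whose payoffs satisfy given constraints. For terminal rewards, Asadi, Brice, Chatterjee and Thejaswini (2025) compute in $\mathsf{FNP}^{\mathsf{NP}}$ an $\varepsilon$-Nash equilibrium that violates the constraints by at most $\varepsilon$. The certificates of Asadi and Chatterjee (2026) remove the oracle.

We show that the constraints need not be violated at all. An $\mathsf{FNP}$ procedure finds a succinctly represented profile that satisfies them *exactly*, and in which no deviation multiplies a player's payoff by more than $1+\varepsilon$. This holds for any number of players, for arbitrary rational linear constraints, and for terminal-reward, mean-payoff and parity objectives with payoffs in $[0,1]$.

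We then disprove the conjecture of Asadi et al. that fixed-point numbers of polynomial size suffice. With three players, double-exponentially small probabilities can be necessary for any fixed $\varepsilon<1$. For $\varepsilon=1/10$, they remain necessary when the constraints are relaxed by $\varepsilon$.

Finally, for terminal rewards and constraints relaxed by $\varepsilon$, the decision problem is $\mathsf{NP}$-complete with three players for every fixed $\varepsilon\in(0,1)$. With $k\ge2$ players and only lower bounds on payoffs, it is $\mathsf{NP}$-complete for $0<\varepsilon<1-1/k$, and solvable in polynomial time for $\varepsilon\ge 1-1/k$.

## 1 Introduction

In a turn-based stochastic game, several players and a random environment move a token on a finite graph, and each player has an objective of their own. The Nash equilibria (NEs) of such a game can differ widely in quality. One therefore asks for an equilibrium whose payoffs satisfy given constraints.

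This question is undecidable for general strategies [UW11]. For *stationary* strategies, which use randomness but no memory, it is $\exists\mathbb R$-complete [HS20], and the equilibria may need irrational probabilities [UW11]. All strategies in this paper are stationary.

Asadi, Brice, Chatterjee and Thejaswini [ABCT25] obtained a more tractable problem by making two relaxations. Assuming that a constrained NE exists, they look for a profile in which no player can gain more than $\varepsilon$ (an $\varepsilon$-NE), and whose payoffs miss the constraints by at most $\varepsilon$. Their main theorem places this problem in $\mathsf{FNP}^{\mathsf{NP}}$ for games with terminal rewards. They also prove $\mathsf{NP}$-hardness for exponentially small $\varepsilon$, and conjecture that constrained $\varepsilon$-NEs can always be written with fixed-point numbers of polynomial size.

Asadi and Chatterjee [AC26] have since found certificates that replace the oracle in zero-sum games, and they explain in their Section 9 that their techniques apply to this problem too. We therefore regard the $\mathsf{FNP}$ bound for the problem with both relaxations as known.

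**Our setting.** The two relaxations have different meanings. The first says that players ignore small gains. The second changes the specification: a system that should succeed almost surely may now fail, and two payoffs that should be equal may now differ. Tightening the constraints in advance does not help, as it may exclude every equilibrium. We therefore keep the two errors apart. We write $\varepsilon$ for the permitted gain and $\delta$ for the permitted violation of the constraints. The problem of [ABCT25, AC26] is the case $\delta=\varepsilon$.

**Our results.** Payoffs lie in $[0,1]$ throughout.

1. The problem is in $\mathsf{FNP}$ even for $\delta=0$ (Theorem 4). The error in the equilibrium condition can be made multiplicative, the constraints can be any rational linear inequalities, and mean-payoff and parity objectives are allowed. The theorem also applies when only an approximate equilibrium is promised.
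2. The conjecture of [ABCT25] is false (Theorem 14). Whenever $\delta+\sqrt\delta<(1-\varepsilon)/2$, there are three-player games with $O(n)$ vertices that have a constrained NE, but in which every solution uses a positive probability of at most $2^{-2^n}$.
3. For terminal rewards, the problem is $\mathsf{NP}$-complete with three players for all fixed $\varepsilon\in(0,1)$ and $\delta\in[0,1)$ (Theorem 18). With $k\geq2$ players, only lower bounds on payoffs, and $\delta\le1-1/k$, it is $\mathsf{NP}$-complete if $\varepsilon+\delta/(k-1)<1$, and solvable in polynomial time otherwise (Theorem 19).

### Technical overview

**Upper bound.** Earlier procedures round the probabilities of an equilibrium one at a time, which moves the payoffs. We describe a profile by the flow that it sends along each edge. Once the support is fixed, the flows that satisfy the constraints form a rational polyhedral cone. We write the flow of an equilibrium as a non-negative combination of integer generators of this cone, and round the *coefficients*. The new flow stays in the cone, so the constraints hold exactly. As there is no cancellation, each probability changes by a factor close to $1$, however small it is.

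To certify that deviations gain little, we adapt the concave rounding of value vectors from [AC26]. We make the concavity strong enough to absorb the change in the probabilities, and apply it separately to a gain vector and a bias vector. This gives the multiplicative guarantee, and handles mean payoffs without discounting.

**Small probabilities.** The five-player example of [ABCT25] forces tiny probabilities by repeated squaring, but only in exact equilibria: a wrong square gives a tiny profit. In our game, a player who finds a wrong square can exploit it again and again until the play ends. A tiny profit per attempt then becomes a constant profit overall.

**Hardness results.** The same repetition gives reductions from 3SAT with a constant gap. When payoffs are only bounded from below, a linear program over flows matches the gap.

**Related work.** Double-exponentially small probabilities are needed for near-optimal play in zero-sum *concurrent* games [HKM09]. Frederiksen and Miltersen [FM13] represented them by floating-point numbers, and [ACSS24, BIT24, ABCT25] build on that approach. The number representation that we use, and the idea of rounding the gaps between consecutive values, are due to [AC26]. A recent preprint [Pre26] approximates the values of zero-sum concurrent games in polynomial time. For strategies with memory in stopping games, Brice, Henzinger and Thejaswini [BHT26] give an exponential-time algorithm, again with relaxed constraints.

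Flows are a classical tool for Markov decision processes [Put94, EKVY08]. Gadgets in which players with opposed interests enforce arithmetic relations appear in [HS20, ABCT25], and our reductions follow the clause-and-literal pattern of [UW11, ABCT25]. Our polynomial-time algorithm uses an averaging argument in the spirit of the $1/2$-approximation for bimatrix games [DMP09].

## 2 Preliminaries

**Numbers.** Rational numbers in the input are fractions of binary integers. Inequalities between vectors are coordinatewise.

**Games.** We write $vw$ for the edge $(v,w)$.

**Definition 1 (Game).** A *game* consists of:

- a finite directed graph $(V,E)$ with an initial vertex $v_0$, whose vertices without successors form the set $T$ of *terminals*;
- a finite set $\Pi$ of players, and a partition of $V\setminus T$ into sets $V_i$, for $i\in\Pi$, and a set of *stochastic* vertices;
- for each stochastic vertex $v$, positive rational probabilities $\mathsf p(vw)$ on its outgoing edges, with sum $1$;
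- for each player $i$, a reward function $\mu_i:T\to[0,1]\cap\mathbb Q$.

A *play* is a maximal path from $v_0$. It pays $\mu_i(t)$ to player $i$ if it ends in the terminal $t$, and $0$ if it is infinite.

In a *general game*, any player may instead have one of the following objectives, for which a terminal is regarded as repeating forever.

- *Mean payoff.* The payoff is the lower limit of the averages of a reward $V\to[0,1]\cap\mathbb Q$ along the play.
- *Parity.* Vertices carry integer priorities. The payoff is $1$ if the least priority seen infinitely often is even, and $0$ otherwise.

**Strategies.** A *strategy* of player $i$ assigns to each $v\in V_i$ a distribution over its successors. A *profile* $\bar\sigma$ has one strategy per player. We write $\bar\sigma(v)$ for the distribution used at $v$, also when $v$ is stochastic. The expected payoff of player $i$ is $u_i(\bar\sigma)$, and $u(\bar\sigma)$ is the vector of these payoffs.

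Fixing the strategies $\bar\sigma_{-i}$ of the other players leaves player $i$ with a Markov decision process (MDP), whose value is
$$\mathsf{val}_i(\bar\sigma)=\max_{\sigma_i'}u_i(\bar\sigma_{-i},\sigma'_i).$$
For all three objectives, a pure stationary strategy attains this value, and memory does not increase it [Put94, CJH04].

**Definition 2 (Equilibria and constraints).** A profile $\bar\sigma$ is an *$\varepsilon$-NE* if $\mathsf{val}_i(\bar\sigma)\le u_i(\bar\sigma)+\varepsilon$ for all $i$. An *NE* is a $0$-NE. Given thresholds $\bar x,\bar y\in\mathbb Q^\Pi$, the profile *$\delta$-satisfies* the constraints if $x_i-\delta\le u_i(\bar\sigma)\le y_i+\delta$ for all $i$. It *satisfies* them if this holds with $\delta=0$.

**Problem 3 ($\mathrm{NE}(\varepsilon,\delta)$).** Given a game and thresholds $\bar x,\bar y$, decide which of the following holds, under the promise that one does:

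1. some NE satisfies the constraints;
2. no $\varepsilon$-NE $\delta$-satisfies the constraints.

The *functional* version asks, in case 1, for an $\varepsilon$-NE that $\delta$-satisfies the constraints. An $\mathsf{FNP}$ procedure for it is a nondeterministic polynomial-time algorithm that has an accepting run in case 1, and whose accepting runs all output such a profile. An instance has *lower thresholds only* if $y_i=1$ for all $i$.

## 3 Finding ε-Nash equilibria with exact constraints

This section proves the main theorem. Its output format, sparse profiles, is defined before Lemma 10.

**Theorem 4.** *There is a nondeterministic polynomial-time procedure that takes a general game, a rational polyhedron $P=\{z\in\mathbb R^\Pi: Az\le b\}$, and rationals $\varepsilon_0\ge0$ and $\varepsilon\in(0,1]$, and has the following properties.*

1. *Every accepting run outputs a sparse profile $\bar\tau$ such that*
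$$u(\bar\tau)\in P\qquad\text{and}\qquad \mathsf{val}_i(\bar\tau)\le(1+\varepsilon)\big(u_i(\bar\tau)+\varepsilon_0\big)\quad\text{for all } i\in\Pi .$$
2. *If some $\varepsilon_0$-NE has its payoff vector in $P$, then there is an accepting run.*

Taking $\varepsilon_0=0$ and using $u_i\le1$ gives the following.

**Corollary 5.** *The functional version of $\mathrm{NE}(\varepsilon,0)$ has an $\mathsf{FNP}$ procedure, even for general games and with $\varepsilon>0$ in the input. Hence $\mathrm{NE}(\varepsilon,\delta)$ is in $\mathsf{NP}$ for all $\varepsilon>0$ and $\delta\geq0$.*

We first express payoffs by flows (Lemma 6), and bounds on deviations by pairs of vectors (Lemma 7). The resulting quadratic system has a solution in a double-exponential range (Lemma 9). We then round the flow (Lemma 11) and the vectors (Lemma 12) to numbers on which the system can be checked exactly.

**Normalisation.** We turn each terminal into a stochastic vertex with a self-loop. A terminal-reward objective then becomes a mean-payoff objective, with reward $0$ outside the former terminals. We also add a new stochastic initial vertex, whose only edge leads to the old one. Thus $v_0$ has no incoming edge. Let $n=|V|$.

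**Supports.** A *support* is a set $S\subseteq E$ that contains at least one edge out of every vertex, and all edges out of stochastic vertices. The support of a profile is the set of its edges of positive probability. A *bottom component* is a strongly connected component of $(V,S)$ that no edge of $S$ leaves.

From $S$ we can compute, in polynomial time, rewards $r_i,\hat r_i:V\to[0,1]$ such that, for every profile $\bar\sigma$ with support $S$:

- $u_i(\bar\sigma)$ is the expected mean payoff for $r_i$;
- $\mathsf{val}_i(\bar\sigma)$ is the optimal mean payoff for $\hat r_i$ in the MDP of player $i$.

For a mean-payoff player, both are the given reward. For a parity player, $r_i$ is the indicator of the bottom components whose least priority is even. The reward $\hat r_i$ is then the indicator of the set $W_i$ of vertices from which player $i$ can win almost surely in the MDP. The set $W_i$ depends only on $S$ and is computable in polynomial time, and the value of the MDP is the maximal probability of reaching $W_i$ [CJH04]. Since player $i$ can keep the play in $W_i$ once it is there, that probability is also the optimal mean payoff for $\hat r_i$.

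**Flows.** Fix a support $S$. Let $\mathcal Z$ be the set of bottom components reachable from $v_0$ in $(V,S)$, and let $U$ be the set of all other reachable vertices. Note that $v_0\in U$. For $f\in\mathbb R_{\ge0}^S$, extended by $0$ outside $S$, put
$$f_v=\sum_w f_{vw},\qquad \Lambda_i(f)=\sum_{Z\in\mathcal Z}\sum_{v\in Z}r_i(v)f_v .$$
Let $C_S$ be the set of all $f\in\mathbb R^S_{\geq 0}$ that satisfy:

- (F1) $f_{vw}=\mathsf p(vw)f_v$, for each edge $vw$ with $v$ stochastic;
- (F2) $f_v=\sum_{w\in U}f_{wv}$, for $v\in U\setminus\{v_0\}$;
- (F3) $f_v=\sum_{w\in Z}f_{wv}$, for $Z\in\mathcal Z$ and $v\in Z$;
- (F4) $\sum_{v\in Z}f_v=\sum_{w\in U,\,v\in Z}f_{wv}$, for $Z\in\mathcal Z$;
- (F5) $A\,\Lambda(f)\le f_{v_0}\,b$.

These conditions are linear and homogeneous, so $C_S$ is a rational polyhedral cone. A vector $f\in C_S$ is *positive* if $f_e>0$ for all $e\in S$. It then defines a profile $\bar\sigma^f$ with support $S$, by $\bar\sigma^f(v)(w)=f_{vw}/f_v$.

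**Lemma 6.** *If $f\in C_S$ is positive, then $u(\bar\sigma^f)=\Lambda(f)/f_{v_0}\in P$. Conversely, every profile with support $S$ and payoff vector in $P$ equals $\bar\sigma^f$ for some positive $f\in C_S$.*

*Proof.* Let $f\in C_S$ be positive, and scale it so that $f_{v_0}=1$. Let $R$ be the transition matrix of $\bar\sigma^f$ restricted to $U$. By (F2), and because $v_0$ has no incoming edge, the row vector $\phi=(f_v)_{v\in U}$ satisfies $\phi=\mathbf 1_{v_0}+\phi R$. The vertices of $U$ are transient, so this system has a unique solution, namely the expected numbers of visits. The right side of (F4) is therefore the probability of entering $Z$.

By (F3), the vector $(f_v)_{v\in Z}$ is a multiple of the stationary distribution of $Z$. By (F4), the multiplier is the probability of entering $Z$. Thus, for $v\in Z$, the number $f_v$ is the expected long-run frequency of $v$. This gives $u(\bar\sigma^f)=\Lambda(f)$, which lies in $P$ by (F5).

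Conversely, let $\bar\sigma$ have support $S$ and payoff vector in $P$. Define $f_v$ as the expected number of visits for $v\in U$, as the expected long-run frequency for $v\in Z\in\mathcal Z$, and as $1$ for unreachable $v$. The vector $f_{vw}=f_v\,\bar\sigma(v)(w)$ is positive, satisfies (F1)–(F5), and defines $\bar\sigma$. ∎

**Bounds on deviations.** For a vertex $v$, a distribution $d$ on $V$, and $a\in\mathbb R^V$, let
$$\Delta_{v,d}(a)=\sum_w d(w)\big(a(w)-a(v)\big).$$
A *move* in the MDP of player $i$ against $\bar\sigma$ is a pair $(v,d)$ of one of two kinds: either $v\notin V_i$ and $d=\bar\sigma(v)$, or $v\in V_i$ and $d$ is concentrated on one successor of $v$ in $E$. A pair of vectors $g,h\in\mathbb R^V_{\ge0}$ is an *$i$-bound for $\bar\sigma$* if all these moves satisfy
$$\Delta_{v,d}(g)\le0\qquad\text{and}\qquad\Delta_{v,d}(h)\le g(v)-\hat r_i(v).\tag{1}$$

**Lemma 7 ([Put94, Section 9.3]).** *For a profile $\bar\sigma$ with support $S$, the value $\mathsf{val}_i(\bar\sigma)$ is the minimum of $g(v_0)$ over all $i$-bounds $(g,h)$ for $\bar\sigma$.*

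This is the linear program for multichain mean-payoff MDPs. Requiring non-negative vectors loses nothing: the optimal gain $g$ is non-negative, and a constant can be added to $h$.

**The range of a solution.** We use the following consequence of a theorem of Basu, Pollack and Roy. As in [HKM09, ABCT25], we apply it with extra variables for inverses.

**Lemma 8 ([BPR96, Theorem 1.3.5]).** *Consider a system of equations and strict or weak inequalities between polynomials of degree at most $2$ with rational coefficients, of total bit size $s$. If it has a real solution, then it has one of norm at most $2^{2^{\mathrm{poly}(s)}}$.*

Call a vector *$B$-tame* if each of its entries, and each difference of two of its entries, is either $0$ or has absolute value in $[2^{-B},2^B]$.

**Lemma 9.** *There is an integer $B$, of bit size polynomial in the input, with the following property. If some $\varepsilon_0$-NE with support $S$ has its payoff vector in $P$, then there are a vector $f\in C_S$ with entries in $[2^{-B},2^B]$ and, for each $i$, an $i$-bound $(g_i,h_i)$ for $\bar\sigma^f$, such that $g_i$ and $h_i$ are $B$-tame and*
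$$f_{v_0}\,g_i(v_0)\le\Lambda_i(f)+\varepsilon_0f_{v_0}.\tag{2}$$

*Proof.* Consider the system stating that $f\in C_S$ is positive, that each $(g_i,h_i)$ is an $i$-bound for $\bar\sigma^f$, and that (2) holds. After multiplying (1) by $f_v$ for $v\notin V_i$, it has degree at most $2$ and polynomial size. By Lemmas 6 and 7, it has a solution. Fix one.

Let $\lambda$ range over the following linear forms: the entries of $f$, the entries of each $g_i$ and $h_i$, and the differences of two entries of the same $g_i$ or $h_i$. If $\lambda$ vanishes at the fixed solution, add the equation $\lambda=0$. Otherwise, add a variable $z_\lambda$ and the equation $\lambda z_\lambda=1$.

The enlarged system is satisfiable and has polynomial size. Lemma 8 gives a solution of norm at most $2^{B-1}$, for some $B$ of polynomial bit size. In that solution, each non-zero $\lambda$ satisfies $2^{-B}\le|\lambda|\le2^B$. ∎

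**Sparse numbers.** A *sparse number* is a finite, possibly empty, sum of powers $2^e$ with $e\in\mathbb Z$. It is stored as the list of its exponents in binary. This is the non-negative case of the power-series representation of [AC26]. A *sparse profile* is given by a sparse weight on each edge, and chooses the edges out of a vertex in proportion to their weights.

**Lemma 10 (cf. [AC26, Theorem 5.1]).** *Given a polynomial of degree at most $2$ with rational coefficients, and sparse values for its variables, the sign of its value can be computed in polynomial time.*

*Proof.* Clear denominators, and separate the terms with positive coefficients from those with negative coefficients. Expanding the products gives two lists of polynomially many powers of two, whose sums must be compared. In each list, replace two copies of $2^e$ by one copy of $2^{e+1}$ for as long as possible. Each step shortens the list. At the end, the lists give the non-zero binary digits of the two sums, and we compare them from the top. ∎

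**Rounding.** Let $\ell\ge1$ be an integer, and put $q=1+2^{-\ell}$ and $Q=q^{3n}$. We use the following fact: if $t'$ is obtained from a real number $t>0$ by keeping its $j+1$ leading binary digits, then $t'\le t\le(1+2^{-j})t'$.

The next lemma is the reason why the constraints survive exactly.

**Lemma 11.** *Let $f\in C_S$ have entries in $[2^{-B},2^B]$. There is $f'\in C_S$ with $f/q\le f'\le f$, whose entries are sparse numbers of size polynomial in the input, $\ell$ and $\log B$.*

*Proof.* Let $m=|S|$. The rational cone $C_S$ is generated by non-zero integer vectors whose entries are at most $2^D$, where $D$ is polynomial in the input [Sch86, Theorem 10.2]. These vectors are non-negative, since they belong to $C_S$. By Carathéodory's theorem,
$$f=\sum_{j=1}^{m}\lambda_jc^j$$
for some such generators $c^j$ and reals $\lambda_j\ge0$. Each $c^j$ has an entry that is at least $1$, so $\lambda_j\le2^B$.

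Let $\theta=2^{-\ell-2}$. If $\lambda_j<\theta\,2^{-B-D}/m$, put $\lambda'_j=0$. Otherwise, obtain $\lambda_j'$ by keeping the $\ell+3$ leading digits of $\lambda_j$, so that $(1-\theta)\lambda_j\le\lambda'_j\le\lambda_j$. The vector $f'=\sum_j\lambda'_jc^j$ belongs to $C_S$, and $f'\le f$.

In coordinate $e$, the discarded terms contribute at most $\theta2^{-B}\le\theta f_e$. The truncated terms lose at most $\theta f_e$ in total. Hence $f'_e\ge(1-2^{-\ell-1})f_e\ge f_e/q$.

Finally, $f'_e$ is a sum of at most $m(\ell+3)(D+1)$ powers of two, whose exponents have absolute value $O(B+D+\ell+m)$. ∎

We round the $i$-bounds by a concave transformation, following [AC26]. Its slopes decrease fast enough to compensate for a change of the distribution.

**Lemma 12.** *Let $a\in\mathbb R^V_{\ge0}$ be $B$-tame. There are a vector $a'$ of sparse numbers of size polynomial in $n$, $\ell$ and $\log B$, and reals $c_v\in[1,Q]$ for $v\in V$, such that $a\le a'\le Qa$ and*
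$$\Delta_{v,d'}(a')\le c_v\,\Delta_{v,d}(a)$$
*for every vertex $v$ and all distributions $d,d'$ with $d/q\le d'\le qd$.*

*Proof.* Let $z_0=0$, and let $z_1<\dots<z_s$ be the distinct positive entries of $a$, so that $s\le n$. For $1\le j\le s$, obtain $\psi_j$ by keeping the $\ell+1$ leading digits of $q^{3(n-j)+2}(z_j-z_{j-1})$. Then
$$q^{3(n-j)+1}\le\frac{\psi_j}{z_j-z_{j-1}}\le q^{3(n-j)+2}.\tag{3}$$
If $a(v)=z_j$, put $a'(v)=\psi_1+\dots+\psi_j$ and $c_v=q^{3(n-j)}$. The size bound follows from tameness. All ratios in (3) lie in $[1,Q]$, so $a\le a'\le Qa$.

Let $a(v)=z_j$. If $a(w)>a(v)$, the gaps between these two values have indices at least $j+1$, and (3) gives
$$0\le a'(w)-a'(v)\le (c_v/q)\big(a(w)-a(v)\big).$$
If $a(w)<a(v)$, the gaps have indices at most $j$, and (3) gives
$$a'(v)-a'(w)\ge q\,c_v\big(a(v)-a(w)\big).$$
Use $d'(w)\le qd(w)$ in the first case, and $d'(w)\ge d(w)/q$ in the second. In both cases,
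$$d'(w)\big(a'(w)-a'(v)\big)\le c_v\,d(w)\big(a(w)-a(v)\big).$$
If $a(w)=a(v)$, both sides are $0$. Summing over $w$ proves the lemma. ∎

**Proof of Theorem 4.** Let $\ell$ be the least integer with $2^{-\ell}\le\varepsilon/(12n+2)$. Then
$$qQ^2=q^{6n+1}\le e^{\varepsilon/2}\le1+\varepsilon.$$

*Procedure.* Guess a support $S$, and compute the rewards $r_i,\hat r_i$ and the conditions defining $C_S$. Guess vectors $f'\in\mathbb R_{\geq0}^S$ and $G_i,H_i\in\mathbb R_{\geq0}^V$, for $i\in\Pi$, whose entries are sparse numbers of polynomial size. Check that:

- $f'$ is a positive element of $C_S$;
- $(G_i,H_i)$ is an $i$-bound for $\bar\tau=\bar\sigma^{f'}$, for each $i$;
- $f'_{v_0}G_i(v_0)\le(1+\varepsilon)\big(\Lambda_i(f')+\varepsilon_0f'_{v_0}\big)$, for each $i$.

If all checks pass, output $\bar\tau$. After multiplying (1) by $f'_v$ for $v\notin V_i$, each check concerns polynomials of degree at most $2$. By Lemma 10, the procedure takes polynomial time.

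*Soundness.* By Lemma 6, we have $u(\bar\tau)=\Lambda(f')/f'_{v_0}\in P$. By Lemma 7 and the last check, $\mathsf{val}_i(\bar\tau)\le G_i(v_0)\le(1+\varepsilon)(u_i(\bar\tau)+\varepsilon_0)$.

*Completeness.* Let $S$ be the support of an $\varepsilon_0$-NE with payoff vector in $P$. Take $f,g_i,h_i$ from Lemma 9, and $f'$ from Lemma 11. The vector $f'$ passes the first check. Write $\bar\sigma=\bar\sigma^f$ and $\bar\tau=\bar\sigma^{f'}$. Since $f/q\le f'\le f$ and $r_i\ge0$, we have
$$\bar\sigma(v)/q\le\bar\tau(v)\le q\,\bar\sigma(v)\quad\text{for all }v,\qquad u_i(\bar\sigma)\le q\,u_i(\bar\tau)\quad\text{for all }i.\tag{4}$$

Apply Lemma 12 separately to $g_i$ and $h_i$, obtaining $g_i'$ and $h_i'$. Put $G_i=Qg'_i$ and $H_i=h'_i$. These vectors have sparse entries of polynomial size, because $Q=(2^\ell+1)^{3n}2^{-3n\ell}$.

Let $(v,d')$ be a move in the MDP of player $i$ against $\bar\tau$. Put $d=d'$ if $v\in V_i$, and $d=\bar\sigma(v)$ otherwise. Then $(v,d)$ is a move against $\bar\sigma$, and $d/q\le d'\le qd$ by (4). Lemma 12 and (1) give $\Delta_{v,d'}(G_i)\le0$. For some $c_v\in[1,Q]$, they also give
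$$\Delta_{v,d'}(H_i)\le c_v\big(g_i(v)-\hat r_i(v)\big)\le Q\,g_i(v)-\hat r_i(v)\le G_i(v)-\hat r_i(v),$$
where the middle step uses $g_i\ge0$ and $\hat r_i\ge0$. So the second check passes. Finally, by (2) and (4),
$$G_i(v_0)\le Q^2g_i(v_0)\le Q^2\big(u_i(\bar\sigma)+\varepsilon_0\big)\le qQ^2\big(u_i(\bar\tau)+\varepsilon_0\big)\le(1+\varepsilon)\big(u_i(\bar\tau)+\varepsilon_0\big),$$
which is the third check. ∎

**Remark 13.** The remaining error $\varepsilon$ cannot be set to $0$ unless $\mathsf{NP}=\exists\mathbb R$ [HS20]. It also matters that the game is turn-based. Suppose that two indifferent players toss coins simultaneously, with biases $a$ and $b$ of their choice. A third player wins on two heads, and a fourth on two tails. Requiring both to get exactly $1/8$ forces $a+b=1$ and $ab=1/8$. This has real solutions, but no rational one.

## 4 Very small probabilities are unavoidable

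The conjecture of [ABCT25] states that if some $\varepsilon$-NE satisfies the constraints, then one with a fixed-point representation of polynomial size does. We show that this fails, even when an exact NE is promised and the constraints are slightly relaxed.

**Theorem 14.** *Let $\varepsilon\in(0,1)$ and $\delta\ge0$ be rationals with $\delta+\sqrt\delta<(1-\varepsilon)/2$. For every $n\ge1$, there are a three-player game $\mathcal G^n$ with terminal rewards, and thresholds, such that:*

1. *the game has $O(n)$ vertices and edges, and its probabilities, rewards and thresholds belong to a finite set that depends only on $\varepsilon$ and $\delta$;*
2. *some NE satisfies the constraints;*
3. *every $\varepsilon$-NE that $\delta$-satisfies the constraints has a strategy that uses a probability in $(0,2^{-2^n}]$.*

The hypothesis holds for $\delta=0$ and every $\varepsilon<1$, and also for $\delta=\varepsilon=1/10$. A probability in $(0,2^{-2^n}]$ needs at least $2^n$ bits, as a fixed-point number or as a fraction. A succinct representation is therefore necessary, both in Theorem 4 and in the problem of [ABCT25].

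**Rounds.** In all the games that we construct from now on, every cycle passes through $v_0$. A *round* is the part of a play from $v_0$ until it returns to $v_0$ or reaches a terminal. For a given profile, let $\rho(t)$ be the probability that a round ends in the terminal $t$. Put
$$\rho=\sum_{t\in T}\rho(t),\qquad\rho_i^+=\sum_{t:\,\mu_i(t)=1}\rho(t),\qquad\rho^-_i=\rho-\rho_i^+ .$$

**Lemma 15.** *Suppose that every cycle passes through $v_0$. If $\rho=0$, all payoffs are $0$. Otherwise, the play ends in $t$ with probability $\rho(t)/\rho$. Moreover, for $\eta,\gamma\in[0,1]$:*

- *(a) if $\sum_t\rho(t)(\mu_i(t)-\eta)\le0$, then $u_i\le\eta$;*
- *(b) if $u_i\le1-\gamma$, then $\gamma\rho_i^+\le\rho_i^-$.*

*Proof.* Rounds are finite, and are repeated independently until one ends in a terminal. This gives the first two claims and (a). Part (b) is trivial if $\rho=0$. Otherwise, it follows from $\rho_i^+\le u_i\rho\le(1-\gamma)(\rho_i^++\rho_i^-)$. ∎

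**Construction of the game $\mathcal G^n$.** Put $N=2n+1$ and
$$\eta=\frac{1-\varepsilon}2,\quad\gamma=\eta-\delta,\quad\kappa=\gamma^2-\delta,\quad K=\frac{25}\kappa,\quad\alpha=\frac1{2K^3},\quad\beta=\frac{1-\alpha}2 .$$
The hypothesis says that $\gamma>\sqrt\delta$. Hence $\kappa>0$, $K>1$ and $\beta\ge1/3$.

The players are $0$, $1$ and $2$. There are five terminals, with rewards listed in that order:
$$t_+:(1,1,\eta),\quad t_-:(1,0,\eta),\quad t_1:(0,1,0),\quad t_2:(0,0,1),\quad t_{12}:(0,1,1).$$
Let $o(j)=1$ for even $j$, and $o(j)=2$ for odd $j$. The other vertices are as follows.

| Vertex | Controlled by | Successors |
|---|---|---|
| $v_0$ | stochastic | $e_+$ with probability $\alpha$; $d_1$ and $d_2$ with probability $\beta$ each |
| $e_+$ | player 0 | $t_+$, $v_0$ |
| $e_-$ | player 0 | $t_-$, $v_0$ |
| $d_1$ | player 1 | $e_-$, $b_N$, and every $s_j$ with $o(j)=1$ |
| $d_2$ | player 2 | $v_0$, and every $s_j$ with $o(j)=2$ |
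| $s_j$ $(1\le j\le N)$ | stochastic | $a_j$, $b_j$, $b_{j-1}$, with probability $1/3$ each |
| $a_0$ | stochastic | $t_1$ with probability $\alpha$, otherwise $v_0$ |
| $b_0$ | stochastic | $c_0$ with probability $\alpha$, otherwise $v_0$ |
| $a_j$ $(1\le j\le N)$ | player 0 | $t_{o(j)}$, $v_0$ |
| $b_j$ $(1\le j\le N)$ | player 0 | $c_j$, $v_0$ |
| $c_j$ $(0\le j\le N)$ | player $o(j)$ | $a_j$, $t_{12}$ |

The thresholds are $\bar x=\bar y=(1,\eta,\eta)$. For a profile $\bar\sigma$, we write
$$\xi_j=\bar\sigma(a_j)(t_{o(j)}),\qquad \zeta_j=\bar\sigma(b_j)(c_j),\qquad \pi_j=\xi_j\zeta_j.$$

The vertex $s_j$ offers player $o(j)$ a bet that can be repeated. The chance of winning it is proportional to $\xi_j+\zeta_j$, and the chance of losing it is at most proportional to the product $\xi_{j-1}\zeta_{j-1}$. To deter these bets, player 0 must roughly square the probabilities from one level to the next. She cannot set the last ones to $0$, because player 1 could then avoid $t_-$ for free by moving to $b_N$.

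**Lemma 16.** *Every $\varepsilon$-NE of $\mathcal G^n$ that $\delta$-satisfies the constraints has $0<\pi_N\le2^{-2^N}$.*

**Lemma 17.** *The game $\mathcal G^n$ has an NE with payoff vector $(1,\eta,\eta)$.*

Both lemmas are proved in Appendix A. By Lemma 16, one of $\xi_N$ and $\zeta_N$ lies in $(0,2^{-2^{N-1}}]$. Since $N-1\ge n$, the two lemmas prove Theorem 14.

## 5 Lower bounds and a sharp threshold

We now treat $\varepsilon$ and $\delta$ as constants, and consider games with terminal rewards. Membership in $\mathsf{NP}$ always follows from Corollary 5. In both reductions, $\varphi$ is a 3CNF formula with clauses $C_1,\dots,C_m$.

**Theorem 18.** *For all fixed rationals $\varepsilon\in(0,1)$ and $\delta\in[0,1)$, the problem $\mathrm{NE}(\varepsilon,\delta)$ is $\mathsf{NP}$-complete, even with three players and one terminal.*

*Proof.* The players are $0$, $1$ and $2$. The only terminal $t$ has rewards $(0,1,1)$, and all thresholds are $0$. The other vertices are as follows.

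- The stochastic vertex $v_0$ leads to a uniformly chosen clause.
- At a clause, player 0 chooses one of its literals.
- For each variable $X$, player 1 controls the literal $X$, and player 2 controls the literal $\neg X$. Both literals have the successors $v_0$ and $v_X$.
- At $v_X$, player 0 chooses between two vertices $w_1$ and $w_2$.
- At $w_i$, player $i$ chooses between $v_0$ and $t$.

Suppose that an assignment satisfies $\varphi$. Player 0 chooses a true literal in each clause. From $v_X$, she moves to $w_2$ if $X$ is true, and to $w_1$ otherwise. Players 1 and 2 always move to $v_0$. All payoffs are then $0$, and player 0 can never get more. If player 1 deviates, the play can reach $v_X$ only for a true variable $X$, and it then returns to $v_0$ through $w_2$. So $t$ remains unreachable. The case of player 2 is symmetric, and the profile is an NE.

Conversely, let $\bar\sigma$ be an $\varepsilon$-NE that $\delta$-satisfies the constraints. By Lemma 15, every profile reaches $t$ with probability $0$ or $1$. Since $\delta,\varepsilon<1$, this probability is $0$ under $\bar\sigma$, and under every deviation of player 1 or player 2.

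Call a literal *used* if player 0 chooses it with positive probability at some clause. Suppose that $X$ and $\neg X$ are both used, and take $i$ with $\bar\sigma(v_X)(w_i)>0$. Player $i$ controls one of these two literals. By moving from it to $v_X$, and from $w_i$ to $t$, player $i$ reaches $t$ with positive probability, a contradiction. So some assignment makes all used literals true, and it satisfies $\varphi$. ∎

This reduction relies on upper thresholds. Without them, the complexity depends on the number of players.

**Theorem 19.** *Fix $k\ge2$ and rationals $\varepsilon>0$ and $\delta\in[0,1)$. Consider $\mathrm{NE}(\varepsilon,\delta)$ for $k$-player games with terminal rewards and lower thresholds only.*

1. *If $\varepsilon+\delta/(k-1)<1$, the problem is $\mathsf{NP}$-complete.*
2. *If $\varepsilon+\delta/(k-1)\ge1$ and $\delta\le1-1/k$, the problem and its functional version can be solved in deterministic polynomial time.*

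*Proof.* For part 1, fix a rational $\gamma>0$ with $\gamma\le1-\delta$ and $\varepsilon+\delta/(k-1)+2\gamma\le1$. Put $M=m+k-1$ and $\lambda=\gamma^3/(30M^2)$.

**Construction of the game $\mathcal G^\varphi$.** The players are $0,1,\dots,k-1$.

- The terminal $t_*$ pays $1$ to player 0 and $\gamma$ to all others. For $i\geq1$, the terminal $t_i$ pays $1$ to player $i$ and $0$ to all others. The terminal $t_\emptyset$ pays $0$ to everyone.
- The stochastic vertex $v_0$ leads to $t_*$ with probability $\lambda$. It leads to each of $C_1,\dots,C_m,d_1,\dots,d_{k-1}$ with probability $(1-\lambda)/M$, which is at least $1/(2M)$.
- At a clause, player 0 chooses one of its literals. At a literal, she chooses between $v_0$ and $t_\emptyset$.
- At $d_i$, player $i$ moves to $v_0$, or to a vertex $s_{i,X}$, where $X$ is any variable.
- The stochastic vertex $s_{i,X}$ leads to $t_i$ with probability $\gamma/2$. The remaining probability is split equally between $X$ and $\neg X$.

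The lower thresholds are $x_0=1$ and $x_i=0$ for $i\ge1$. Part 1 follows from the next two propositions.

**Proposition 20.** *If $\varphi$ is satisfiable, then $\mathcal G^\varphi$ has an NE with $u_0=1$.*

**Proposition 21.** *If $\mathcal G^\varphi$ has an $\varepsilon$-NE with $u_0\ge1-\delta$, then $\varphi$ is satisfiable.*

Part 2 follows from a stronger statement, which does not assume that an equilibrium exists.

**Proposition 22.** *Under the hypotheses of part 2, a polynomial-time algorithm either outputs an $\varepsilon$-NE with rational probabilities that $\delta$-satisfies the constraints, or correctly reports that no profile satisfies them.*

The three propositions are proved in Appendix B. ∎

**Corollary 23.** *For $k\ge2$ players, terminal rewards, lower thresholds only, and a fixed rational $\varepsilon>0$, the problem $\mathrm{NE}(\varepsilon,\varepsilon)$ is $\mathsf{NP}$-complete if $\varepsilon<1-1/k$, and solvable in polynomial time otherwise.*

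*Proof.* The first case is part 1 of Theorem 19. In the second case, run the algorithm of Proposition 22 with both errors equal to $1-1/k$. ∎

## 6 Conclusion and discussion

For stationary equilibria in turn-based games, relaxing the equilibrium condition is enough to bring the constrained existence problem from $\exists\mathbb R$ down to $\mathsf{NP}$. The payoff constraints can be kept exactly. With exact constraints, the problem is $\mathsf{NP}$-complete for two players and every fixed $\varepsilon\in(0,1)$, by Theorem 19. With three players, its solutions may have no fixed-point representation of polynomial size.

We leave two questions open. The first is whether two-player games can require double-exponentially small probabilities when only an approximate equilibrium is promised. The second is to find all pairs $(\varepsilon,\delta)$ for which the conclusion of Theorem 14 holds. We do not claim that our condition on these parameters is optimal.

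## A Appendix for Section 4

### A.1 Proof of Lemma 16

Let $\bar\sigma$ be an $\varepsilon$-NE that $\delta$-satisfies the constraints. The symbols $\rho$ and $\rho(t)$ refer to $\bar\sigma$, and $\tilde\rho_i^{\pm}$ to the deviation under consideration. For $i\in\{1,2\}$, we have
$$\mathsf{val}_i(\bar\sigma)\le\eta+\delta+\varepsilon=1-\gamma.$$
So Lemma 15(b) gives $\gamma\tilde\rho_i^+\le\tilde\rho_i^-$ for every deviation of player $i$.

**Rounds rarely end the play.** Since $u_0\ge1-\delta>0$, we have $\rho>0$. The bounds $u_0\geq1-\delta$ and $u_1\ge\gamma$ read
$$\rho(t_1)+\rho(t_2)+\rho(t_{12})\le\delta\rho,\qquad\rho(t_+)+\rho(t_1)+\rho(t_{12})\ge\gamma\rho .$$
Therefore
$$\gamma\rho(t_+)-\rho(t_2)\ \ge\ \gamma^2\rho-\gamma\big(\rho(t_1)+\rho(t_{12})\big)-\rho(t_2)\ \ge\ \kappa\rho.\tag{5}$$
As $\rho(t_+)\le\alpha$, this gives $\rho\le\alpha/\kappa\le K\alpha$. Hence
$$0<K^2\rho\le1/2.\tag{6}$$

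**The last level is positive.** Let player 1 deviate only at $d_1$, by always moving to $b_N$. Rounds through $e_+$ or $d_2$ are unaffected, so $\tilde\rho^+_1\ge\rho(t_+)$.

The only terminals that pay player 1 less than $1$ are $t_-$, which is now unreachable, and $t_2$. Rounds through $d_2$ that end in $t_2$ have total probability at most $\rho(t_2)$. Rounds through $d_1$ that end in $t_2$ follow the path $b_Nc_Na_Nt_2$, and have probability at most $\pi_N$. Thus $\gamma\rho(t_+)\le\rho(t_2)+\pi_N$. By (5),
$$\rho\le\pi_N/\kappa\le K\pi_N.\tag{7}$$

**Each level squares the previous one.** Let $1\le j\le N$ and $i=o(j)$. Let player $i$ deviate only at $d_i$ and $c_j$, by always moving to $s_j$ and $t_{12}$ respectively. Then $\tilde\rho_i^+\ge\beta(\xi_j+\zeta_j)/3$.

Consider the rounds that now end in a terminal paying player $i$ less than $1$. Those through $d_i$ follow the path $s_jb_{j-1}c_{j-1}a_{j-1}t_{o(j-1)}$, and have probability at most $\beta\pi_{j-1}/3$. The others avoid $d_i$, and they also avoid $c_j$, which now leads to $t_{12}$. Each of them therefore has the same probability as under $\bar\sigma$, and their total probability is at most $\rho$.

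Since $\beta\ge1/3$, the inequality $\gamma\tilde\rho_i^+\le\tilde\rho_i^-$ yields
$$\gamma(\xi_j+\zeta_j)\le\pi_{j-1}+9\rho\le10\max\{\pi_{j-1},\rho\}.$$
Using $\pi_j\le(\xi_j+\zeta_j)^2/4$ and $25/\gamma^2\le K$, we obtain
$$\pi_j\le K\max\{\pi_{j-1},\rho\}^2.\tag{8}$$

**Conclusion.** Put $r=K^2\rho$ and $m_j=K^2\max\{\pi_j,\rho\}$. By (6) and $\pi_0=\alpha^2$, we have $0<r\le m_0\le1/2$. By (8), we have $K^3\pi_j\le m_{j-1}^2$, and so $m_j\le\max\{m_{j-1}^2,r\}$. Since $r^2<r$, induction gives $m_j\le\max\{2^{-2^j},r\}$ for all $j$. Together with (7), this yields
$$r\le K^3\pi_N\le m_{N-1}^2\le\max\{2^{-2^N},r^2\}.$$
As $r^2<r$, the last maximum equals $2^{-2^N}$. Hence $0<\pi_N\le2^{-2^N}$. ∎

### A.2 Proof of Lemma 17

**The profile.** Player 1 moves from $d_1$ to $e_-$, and player 2 moves from $d_2$ to $v_0$. The owner of each $c_j$ moves to $a_j$. Recall that $\xi_0=\zeta_0=\alpha$. Player 0 uses
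$$\xi_j=\zeta_j=\frac\eta4\,\xi_{j-1}^2\qquad(1\le j\le N).$$
She moves from $e_-$ to $t_-$ with probability $z_-$, and from $e_+$ to $t_+$ with probability $z_+$, where
$$z_-=\frac{\xi_N^2}6,\qquad z_+=\frac{\beta\eta z_-}{\alpha(1-\eta)}.$$
The sequence $(\xi_j)$ is decreasing and $\eta<1/2$, so both numbers lie in $(0,1)$.

A round ends in $t_+$ with probability $\alpha z_+$, in $t_-$ with probability $\beta z_-$, and in no other terminal. These two probabilities are in the ratio $\eta:(1-\eta)$. So the payoff vector is $(1,\eta,\eta)$, and player 0 cannot improve.

Consider a deviation of player $i\in\{1,2\}$. Define the *excess* of a vertex as the expectation, from that vertex, of the quantity that equals $\mu_i(t)-\eta$ if the current round ends in a terminal $t$, and $0$ if it returns to $v_0$. By Lemma 15(a), it suffices to show that the excess of a whole round is at most $0$.

If $o(j)=i$, then $c_{j-1}$ belongs to another player, who moves to $a_{j-1}$. The excess of $s_j$ is therefore at most
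$$\frac{2\xi_j-\eta\,\xi_{j-1}^2}3=-\frac{\eta\,\xi_{j-1}^2}6\le-\eta z_- .$$

**Player 1.** The excess of $e_-$ is $-\eta z_-$. Since $N$ is odd, the excess of $b_N$ is $-\eta\xi_N^2\le-\eta z_-$. So the excess of $d_1$ is at most $-\eta z_-$. The excess of $d_2$ is $0$. The excess of a round is thus at most $\alpha z_+(1-\eta)-\beta\eta z_-=0$.

**Player 2.** Both $t_+$ and $t_-$ pay $\eta$, so $e_+$ and $d_1$ have excess $0$. From $d_2$, returning to $v_0$ contributes $0$, and every other successor has negative excess. The excess of a round is again at most $0$. ∎

## B Appendix for Section 5

### B.1 Proof of Proposition 20

Fix a satisfying assignment. Player 0 chooses a true literal in each clause. She moves from true literals to $v_0$, and from false literals to $t_\emptyset$. Each player $i\geq1$ moves from $d_i$ to $v_0$. The play ends in $t_*$ almost surely. Player 0 thus gets the maximal payoff $1$, and the others get $\gamma$.

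Let a player $i\ge1$ deviate, and consider the sum in Lemma 15(a) with $\eta=\gamma$. Only rounds through some vertex $s_{i,X}$ contribute to it. Exactly one of $X$ and $\neg X$ is false. So, conditionally on visiting $s_{i,X}$, the contribution is
$$\frac\gamma2(1-\gamma)-\frac{1-\gamma/2}2\,\gamma=-\frac{\gamma^2}4<0 .$$
Hence the deviation pays at most $\gamma$. ∎

### B.2 Proof of Proposition 21

Let $\bar\sigma$ be such an $\varepsilon$-NE. By Lemma 15, we have $\lambda/\rho=u_0\ge1-\delta\ge\gamma$, so $\rho\le\lambda/\gamma$.

The terminals $t_1,\dots,t_{k-1}$ are reached with total probability at most $\delta$. Hence some player $i\geq1$ has $u_i\le\gamma+\delta/(k-1)$. By the choice of $\gamma$, this player has $\mathsf{val}_i(\bar\sigma)\le1-\gamma$.

Call a literal $L$ *light* if $\bar\sigma(L)(t_\emptyset)\le6M\rho$. In each clause, player 0 chooses some literal $L$ with probability at least $1/3$. Then $\rho\ge\bar\sigma(L)(t_\emptyset)/(6M)$. So every clause contains a light literal.

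Suppose that $X$ and $\neg X$ are both light. Let player $i$ always move from $d_i$ to $s_{i,X}$, and write $\tilde\rho_i^\pm$ for the resulting probabilities. Rounds that avoid $d_i$ are unaffected, so
$$\tilde\rho_i^+\ge\frac\gamma{4M},\qquad\tilde\rho_i^-\le\rho+6M\rho\le\frac{7M\lambda}\gamma=\frac{7\gamma^2}{30M}<\gamma\cdot\frac\gamma{4M}.$$
This contradicts Lemma 15(b). Hence some assignment makes all light literals true, and it satisfies $\varphi$. ∎

### B.3 Proof of Proposition 22

Turn every vertex from which the graph has no path to $T$ into a terminal with rewards $0$. This changes no payoff of any profile. If $v_0$ is now a terminal, the problem is trivial, so assume that it is not.

As before, write $f_v=\sum_wf_{vw}$. Let $F$ be the polyhedron of all $f\in\mathbb R_{\ge0}^E$ that satisfy (F1) and
$$f_v=\mathbf 1_{v_0}(v)+\sum_wf_{wv}\qquad\text{for all }v\notin T.\tag{9}$$
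Put $z_i(f)=\sum_{vt\in E,\,t\in T}\mu_i(t)f_{vt}$. For $f\in F$, let $\bar\sigma^f$ choose edges in proportion to $f$, and uniformly at controlled vertices with $f_v=0$. We need two standard facts (cf. [EKVY08]), which we prove for completeness.

**Every profile $\bar\sigma$ has $u(\bar\sigma)\le z(f)$ for some $f\in F$.** Make $\bar\sigma$ uniform at each controlled vertex from which it reaches $T$ with probability $0$. No terminating play of $\bar\sigma$ visits such a vertex, so no payoff decreases. The new profile reaches $T$ with positive probability from every vertex. Its expected numbers of edge traversals are therefore finite, and they form the required vector $f$.

**Every $f\in F$ has $u(\bar\sigma^f)=z(f)$.** Let $R$ be the set of non-terminal vertices reachable from $v_0$ along edges of positive flow. By (9), we have $f_v>0$ on $R$. Let $R'$ be the set of the other non-terminal vertices. No flow enters $R'$, so summing (9) over $R'$ shows that no flow leaves it.

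Suppose that no flow leaves a non-empty set $Z\subseteq R$. Summing (9) over $Z$ shows that $v_0\notin Z$ and that no flow enters $Z$. This contradicts the definition of $R$. So all vertices of $R$ are transient under $\bar\sigma^f$. As in Lemma 6, equation (9) then identifies $f_v$, for $v\in R$, with the expected number of visits to $v$. The claim follows.

**The algorithm.** By linear programming, compute $M_i=\max_{f\in F}z_i(f)$ for each player $i$. By the two facts, $M_i\le1$, and $\mathsf{val}_i(\bar\sigma)\le M_i$ for every profile $\bar\sigma$. Then look for a rational $f\in F$ such that
$$z_i(f)\ge\max\{x_i-\delta,\ M_i-\varepsilon\}\qquad\text{for all }i.\tag{10}$$
If there is one, then $\bar\sigma^f$ is an $\varepsilon$-NE that $\delta$-satisfies the constraints, and we output it. Otherwise, we report that no profile satisfies the constraints.

To see that this report is correct, suppose that some profile satisfies them. Then there is $f^*\in F$ with $z(f^*)\ge\bar x$. Let $f^i\in F$ attain $M_i$, and put $c=\delta/(k-1)$. By hypothesis, $c\le1/k$ and $1-c\le\varepsilon$. The vector
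$$f=(1-kc)f^*+c\sum_{i\in\Pi}f^i$$
belongs to $F$, and satisfies $z_i(f)\ge(1-kc)z_i(f^*)+cM_i$. On the one hand, this is at least $cM_i\ge M_i-\varepsilon$. On the other hand, since $M_i\ge z_i(f^*)$, it is at least $(1-\delta)z_i(f^*)\ge x_i-\delta$. So $f$ satisfies (10). ∎
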